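# Minimizing g(Ax) with a Smooth Convex Loss: the Worst-Case Number of Matrix Passes to Within One

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately $f(x)=g(Ax)$ can be minimized with $N$ passes over the matrix, each made of products with $A$ followed by products with $A^T$. The loss $g$ is $L$-smooth and $\mu$-strongly convex with $0\le\mu<L$, and $\|A\|\le1$. The starting point is within distance $R$ of a minimizer, the dimensions are unrestricted, and computations involving only $g$ are not counted. With $\alpha=\arccos\sqrt{\mu/L}$ and $\delta=\alpha/(2N+1)$, we prove that the minimax error in function value lies between $\frac{LR^2\sin^2\delta}{2\sin^2\alpha}$ and $\frac{LR^2\tan^2\delta}{2\sin^2\alpha}$. It equals the former when $\mu=0$. These bounds determine the optimal number of passes to within one.

The lower bound covers randomized methods that know $g$ completely. The upper bound comes from an explicit method using one product with $A$, one with $A^T$ and one proximal or gradient evaluation per pass. For fixed $\mu>0$, the optimal leading constant is also reached with $o(N)$ gradients of $g$ and no proximal step.

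**Keywords:** Performance estimation, First-order methods, Linear operators, Oracle complexity

## 1. INTRODUCTION

The *Performance Estimation Problem* (PEP) approach of Drori and Teboulle (2014) and Taylor et al. (2017) computes the exact worst case of a given method, and it has also led to methods that cannot be improved. On the class $\mathcal F_{0,L}$ of smooth convex functions, the Optimized Gradient Method (OGM) of Kim and Fessler (2016) has error $(1+o(1))LR^2/N^2$ after $N$ gradients. No deterministic first-order method does better in high dimension (Drori (2017)). On least-squares problems, the optimal error is $LR^2/(2(2N+1)^2)$, about eight times smaller (Nemirovsky (1992)).

Bousselmi et al. (2022) extended PEP to functions $f(x)=g(Ax)$, with the aim of measuring the gap between such structured classes, quadratic functions and general smooth functions. They observed that the gradient method benefits from the structure. Bousselmi et al. (2024) developed the underlying interpolation theory and analyzed the gradient and Chambolle–Pock methods. These results concern particular methods, and leave open the best performance that the structure permits.

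In this work, we answer that question when the cost is the number of passes over $A$. This is the natural cost in problems such as logistic or Huber regression, where $g$ is a known sum of scalar functions and $A$ holds the data. For $\|A\|\le1$ and $g$ in the class $\mathcal F_{\mu,L}$ of $L$-smooth $\mu$-strongly convex functions, the dimension-free minimax error is

$$
\frac{\arccos^2\sqrt{\mu/L}}{1-\mu/L}\cdot\frac{LR^2}{2(2N+1)^2}\,\bigl(1+O(N^{-2})\bigr).
$$

An arbitrary smooth convex loss is therefore asymptotically harder than least squares by a factor $\pi^2/4$, and the guarantee of OGM can be improved by a factor $32/\pi^2$. The gain comes from evaluating $g$ at points that need not lie in the range of $A$.

The order $1/N^2$ was already known, in particular from the accelerated primal-dual method of Chambolle and Pock (2011). Ouyang and Xu (2021) proved lower bounds, up to constant factors, for bilinear problems. Exactly optimal methods exist for composite problems whose smooth term is a black box (Jang et al. (2025); Upadhyaya et al. (2026)). To our knowledge, the sharp constant for $g(Ax)$ was known only for least squares.

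## 2. PROBLEM STATEMENT

We consider all pairs $(g,A)$, in all finite dimensions, such that $g\in\mathcal F_{\mu,L}$, $\|A\|\le1$, and $f=g\circ A$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. If instead $\|A\|\le M$, all errors below are multiplied by $M^2$. The function $f$ need not be strongly convex, even when $\mu>0$.

**Definition 1.** An *$N$-pass method* receives $x_0$, $R$ and a complete description of $g$. It accesses $A$ only through products $Ax$ and $A^Tw$, and it may be adaptive and randomized. Its products with $A^T$ form at most $N$ uninterrupted runs. Its total number of products is at most some number $B$, which is arbitrary but independent of the instance and its dimensions.

A method that evaluates $N$ gradients of $f$ is an $N$-pass method. So is a block method that multiplies many vectors at each pass. Writing $\bar x$ for the output, we study

$$
\mathcal E_N=\inf_{N\text{-pass methods}}\ \sup_{g,A,x_0}\ \mathbb E\,[f(\bar x)-f^*].
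$$

**Theorem 1.** Let $0\le\mu<L$, $N\ge1$, $\alpha=\arccos\sqrt{\mu/L}$ and $\delta=\alpha/(2N+1)$. Then

$$
\frac{LR^2}{2}\,\frac{\sin^2\delta}{\sin^2\alpha}\ \le\ \mathcal E_N\ \le\ \frac{LR^2}{2}\,\frac{\tan^2\delta}{\sin^2\alpha}. \tag{1}
$$

If $\mu=0$, then

$$
\mathcal E_N=\frac{LR^2}{2}\,\sin^2\frac{\pi}{4N+2}. \tag{2}
$$

Both upper bounds hold for one deterministic method, whose coefficients depend only on $\mu$, $L$ and $N$. It uses $N$ products with $A$, $N$ products with $A^T$, one gradient of $g$, and $N-1$ proximal steps on $g-\frac\mu2\|\cdot\|^2$.

The two sides of (1) are less than one pass apart. Indeed, let $\delta'=\alpha/(2N+3)$, so that $\delta-\delta'=2\delta\delta'/\alpha$. Then

$$
\sin\delta\cos\delta'-\sin\delta'=\sin(\delta-\delta')-\sin\delta'\,(1-\cos\delta)\ge\delta\delta'\Bigl(\frac8{\pi^2}-\frac\delta2\Bigr)>0 .
$$

Hence $\tan\delta'<\sin\delta$. Any accuracy that some method guarantees with $N$ passes is guaranteed by ours with $N+1$.

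**Theorem 2.** Fix $0<\mu<L$. There are deterministic methods that use at most $N$ products with each of $A$ and $A^T$, access $g$ only through $o(N)$ gradients, and guarantee

$$
f(\bar x)-f^*\le(1+o(1))\,\frac{\alpha^2}{8\sin^2\alpha}\,\frac{LR^2}{N^2}\qquad(N\to\infty).
$$

By (1), this constant is optimal.

From now on we scale to $L=1$ and write

$$
\gamma=\cos\alpha=\sqrt\mu,\qquad \sigma=\sin\alpha=\sqrt{1-\mu}.
$$

## 3. INTERPOLATION CONDITIONS

Let $g_\mu=g-\frac\mu2\|\cdot\|^2$. To a point $y$ we associate

$$
u=\nabla g(y)-\mu y,\qquad v=y-\nabla g(y),\qquad \psi=\sigma^2g_\mu(y)-\tfrac12\|u\|^2,
$$

so that $u+v=\sigma^2y$. The interpolation conditions of Taylor et al. (2017) state that any two points $y,y'$ satisfy

$$
g_\mu(y')\ge g_\mu(y)+\langle u,y'-y\rangle+\frac1{2\sigma^2}\|u'-u\|^2 .
$$

Multiplying by $\sigma^2$ and rearranging gives

$$
\psi-\psi'\le\langle u,v-v'\rangle. \tag{3}
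$$

**Lemma 1.** Assume $g(0)=0$ and $\nabla g(0)=0$. Let $y_1,\dots,y_n$ be any points, let $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$, and put $S=\sum_j\lambda_jv_j$. Then $\langle u_j,v_j\rangle\ge0$ for each $j$, and for every $y$,

$$
2\sigma^2g(y)\le\sigma^2\|y-S\|^2+\mu\|S\|^2+2\sum_j\lambda_j\langle u_j,v_j\rangle. \tag{4}
$$

*Proof.* Comparing any point with the origin in (3), in both orders, gives $0\le\psi\le\langle u,v\rangle$. It follows also that

$$
\psi\le\langle u,v-v_j\rangle+\psi_j\le\langle u,v-v_j\rangle+\langle u_j,v_j\rangle .
$$

Average these upper bounds with weights $1-\sum_j\lambda_j$ and $\lambda_j$. This gives $\psi\le\langle u,v-S\rangle+\sum_j\lambda_j\langle u_j,v_j\rangle$. Since $v=\sigma^2y-u$,

$$
\begin{aligned}
2\sigma^2g(y)-2\sum_j\lambda_j\langle u_j,v_j\rangle
&\le\mu\sigma^2\|y\|^2+2\langle u,\sigma^2y-S\rangle-\|u\|^2\\
&\le\mu\sigma^2\|y\|^2+\|\sigma^2y-S\|^2\\
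&=\sigma^2\|y-S\|^2+\mu\|S\|^2. \qquad\square
\end{aligned}
$$

About the matrix we use only $\langle Az,w\rangle=\langle z,A^Tw\rangle$ and $\|Az\|\le\|z\|$. Both are among the interpolation conditions for linear operators of Bousselmi et al. (2024).

## 4. A FAMILY OF METHODS

We now build methods that keep the right-hand side of (4) small. Their coefficients are described by two points moving in the plane.

Bold letters denote pairs, with components indexed by $(1)$ and $(2)$. For $\mathbf d\in\mathbb R^2$, a vector $y$ and a pair of vectors $\mathbf W$, we write

$$
\mathbf d\,y=(d^{(1)}y,\,d^{(2)}y),\qquad \mathbf d\cdot\mathbf W=d^{(1)}W^{(1)}+d^{(2)}W^{(2)},\qquad \|\mathbf W\|^2=\|W^{(1)}\|^2+\|W^{(2)}\|^2 .
$$

Let $\mathcal A$ be the following quarter of an ellipse with center $\mathbf o=(\sigma,0)$:

$$
\mathcal A=\{(\sigma\omega,s):\ \omega^2+s^2=2\omega,\ \ 0\le\omega\le1,\ \ s\ge0\}.
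$$

**Definition 2.** A *schedule* with parameter $\varepsilon>0$ is a finite sequence of pairs $(\mathbf K,\mathbf V)\in\mathbb R^2\times\mathcal A$. It starts at some $(\mathbf K_0,0)$, ends with $K^{(1)}=\sigma$, and proceeds by moves of two kinds.

- A *loss move* replaces $\mathbf V=(\sigma\omega,s)$ by $\mathbf V+\mathbf d=(\sigma\omega^+,s^+)\in\mathcal A$. It requires $\lambda:=\omega^+-\omega>0$ and $\mathbf d\cdot(\mathbf K-\mathbf o)=0$.
- A *matrix move* replaces $\mathbf K$ by $\mathbf K+2\mathbf e$. It must preserve the distance to $\mathbf V$, that is, $\mathbf e\cdot(\mathbf K+\mathbf e-\mathbf V)=0$.

There is at least one matrix move. The successive lengths $|\mathbf e|$ are nondecreasing and at most $\varepsilon$.

For a loss move, put $\beta=\frac12(|\mathbf d|^2+\mu\lambda^2)>0$. Subtracting the equations of $\mathcal A$ at the two endpoints gives

$$
\lambda-\beta=\mathbf d\cdot\mathbf V+\mu\lambda\omega=\lambda\omega+s(s^+-s)\ge0. \tag{5}
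$$

The method associated with a schedule starts from

$$
z=x_0,\qquad \mathbf W=\mathbf K_0\,Ax_0,\qquad S=0,\qquad \bar x=\frac{K_0^{(1)}}{\sigma}\,x_0 .
$$

At a loss move, it finds the point $y$ whose vectors $u,v$ solve the first equation below, and then updates $\mathbf W$ and $S$:

$$
\lambda u+\beta v=b:=\mathbf d\cdot\mathbf W-\mu\lambda S,\qquad
\mathbf W^+=\mathbf W-\mathbf d\,v,\qquad S^+=S+\lambda v. \tag{L}
$$

At a matrix move, it computes

$$
\begin{aligned}
\mathbf W'&=\mathbf W+\mathbf e\,Az,& z^+&=z-\frac2{\varepsilon^2}A^T(\mathbf e\cdot\mathbf W'),\\
\mathbf W^+&=\mathbf W'+\mathbf e\,Az^+,& \bar x^+&=\bar x+\frac{e^{(1)}}\sigma(z+z^+).
\end{aligned} \tag{M}
$$

The output is the final $\bar x$. The last product $Az^+$ is needed only in the analysis, so $N$ matrix moves cost $N$ products with $A$ and $N$ with $A^T$.

The equation in (L) reads $(\lambda-\beta)\nabla g_\mu(y)+\beta\sigma^2y=b$. By (5), its unique solution is

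$$
y=\operatorname{prox}_{t g_\mu}\Bigl(\frac{b}{\beta\sigma^2}\Bigr),\qquad t=\frac{\lambda-\beta}{\beta\sigma^2}\ge0 .
$$

At the first loss move $t=0$, and one gradient gives $u$ and $v$. At later loss moves $t>0$, and they are read off the equation.

Both updates have classical origins. Update (L) is a reflection of Peaceman–Rachford type (Lions and Mercier (1979)); see Briceño-Arias and Roldán (2026) for the shifting of quadratic terms in such steps. Update (M) is a Störmer–Verlet step, and we use its standard modified energy (Hairer et al. (2006)).

**Proposition 1.** Let $\rho_1$ be the length $|\mathbf e|$ of the first matrix move. Then

$$
2\sigma^2(f(\bar x)-f^*)\le E_0:=\varepsilon^2\|x_0-x^*\|^2+(|\mathbf K_0|^2-\rho_1^2)\,\|A(x_0-x^*)\|^2. \tag{6}
$$

*Proof.* *Step 1: centering.* Let $y^*=Ax^*$, with associated vectors $u^*,v^*$. Let $w^*=\nabla g(y^*)=y^*-v^*$, so that $A^Tw^*=0$. We claim that the method started at $x^*$ always satisfies

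$$
z=x^*,\qquad \mathbf W=\mathbf K\,y^*-\mathbf V v^*,\qquad S=\omega v^*,\qquad \bar x=\frac{K^{(1)}}\sigma x^*. \tag{7}
$$

This holds initially. At a matrix move, the condition on $\mathbf e$ gives $\mathbf e\cdot\mathbf W'=(\mathbf e\cdot\mathbf V)w^*$. Hence $z^+=x^*$ and (7) is preserved. At a loss move, $\mathbf d\cdot\mathbf K=\mathbf d\cdot\mathbf o=\sigma^2\lambda$, so by (5),

$$
b=\sigma^2\lambda y^*-(\lambda-\beta)v^*=\lambda u^*+\beta v^*.
$$

Hence $y=y^*$, and (7) is again preserved. At the end, $\bar x=x^*$.

Now subtract this run from the run started at $x_0$. The relations (L) and (M) are linear in the vectors they contain. The differences therefore form the run started at $x_0-x^*$ for the loss

$$
\tilde g(y)=g(y^*+y)-g(y^*)-\langle w^*,y\rangle .
$$

Moreover $f(x)-f^*=\tilde g(A(x-x^*))$. We may thus assume $x^*=0$, $g(0)=0$ and $\nabla g(0)=0$.

*Step 2: energy.* Let $\rho$ be the length $|\mathbf e|$ of the current or most recent matrix move, with $\rho=\rho_1$ initially. Define

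$$
E=\|\mathbf W\|^2+\mu\|S\|^2+\bigl(\varepsilon^2\|z\|^2-\rho^2\|Az\|^2\bigr)+2\sum_j\lambda_j\langle u_j,v_j\rangle,
$$

where the sum runs over the loss moves already made. All four terms are nonnegative, and initially $E=E_0$.

A loss move changes $E$ by

$$
-2\langle b,v\rangle+2\beta\|v\|^2+2\lambda\langle u,v\rangle=2\langle\lambda u+\beta v-b,\ v\rangle, \tag{8}
$$

which is zero.

Raising $\rho$ to $|\mathbf e|$ before a matrix move cannot increase $E$. With $\xi=\mathbf e\cdot\mathbf W'$, the quantity $\|\mathbf W\|^2+\varepsilon^2\|z\|^2-\rho^2\|Az\|^2$ then equals

$$
\|\mathbf W'\|^2-2\langle\xi,Az\rangle+\varepsilon^2\|z\|^2
\quad\text{and}\quad
\|\mathbf W'\|^2+2\langle\xi,Az^+\rangle+\varepsilon^2\|z^+\|^2
$$

before and after the move, respectively. The difference is $\langle 2A^T\xi+\varepsilon^2(z^+-z),\,z^++z\rangle=0$. Hence $E\le E_0$ throughout.

*Step 3: output.* The identity $W^{(1)}=\sigma(A\bar x-S)$ holds initially and is preserved by both moves. Also $\sum_j\lambda_j=\omega\le1$. Lemma 1 with $y=A\bar x$ gives, for the final values,

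$$
2\sigma^2f(\bar x)\le E-\|W^{(2)}\|^2-\bigl(\varepsilon^2\|z\|^2-\rho^2\|Az\|^2\bigr). \tag{9}
$$

This implies (6). $\square$

## 5. ANALYSIS OF AN EXPLICIT SCHEDULE

Proposition 1 asks for a schedule with short steps. We let $\mathbf K$ follow a regular polygon centered at the focus $\mathbf F=(\sigma,-\gamma)$ of the ellipse. Put

$$
\mathbf r(\phi)=(-\sin\phi,\cos\phi),\qquad \mathbf n(\phi)=(\cos\phi,\sin\phi),\qquad
\mathbf V(\phi)=\mathbf F+\frac{\sigma^2}{1-\gamma\cos\phi}\,\mathbf r(\phi).
$$

Then $\mathbf V(\phi)=(\sigma\omega,s)$ with

$$
1-\omega=\frac{\sigma\sin\phi}{1-\gamma\cos\phi},\qquad s=s(\phi)=\frac{\cos\phi-\gamma}{1-\gamma\cos\phi}.
$$

The squares of these two numbers sum to one. As $\phi$ decreases from $\alpha$ to $0$, $s$ increases from $0$ to $1$. Thus $\mathbf V(\phi)$ traverses $\mathcal A$ from the origin, with $\omega$ increasing.

Set $\varepsilon=\tan\delta$ and, for $j=0,\dots,N$,

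$$
\phi_j=\alpha-2j\delta,\qquad \mathbf V_j=\mathbf V(\phi_j),\qquad \mathbf K_j=\mathbf F+\sec\delta\ \mathbf r(\phi_j-\delta). \tag{10}
$$

For $j=1,\dots,N$, the schedule makes the loss move $\mathbf V_{j-1}\to\mathbf V_j$ and then the matrix move $\mathbf K_{j-1}\to\mathbf K_j$.

*Proof of the upper bound in (1).* We check Definition 2. The identity $\sec\delta\,\mathbf r(\phi\mp\delta)=\mathbf r(\phi)\pm\varepsilon\,\mathbf n(\phi)$ gives

$$
\mathbf K_0=\varepsilon\,\mathbf n(\alpha),\qquad
\mathbf K_{j-1}=\mathbf F+\mathbf r(\phi_j)-\varepsilon\,\mathbf n(\phi_j),\qquad
\mathbf K_j=\mathbf F+\mathbf r(\phi_j)+\varepsilon\,\mathbf n(\phi_j). \tag{11}
$$

The $j$-th matrix move thus has $\mathbf e=\varepsilon\,\mathbf n(\phi_j)$. This is orthogonal to $\mathbf F+\mathbf r(\phi_j)-\mathbf V_j$, which is a multiple of $\mathbf r(\phi_j)$.

Next, $\mathbf K_{j-1}-\mathbf o=\sec\delta\,\mathbf r(\phi_j+\delta)-(0,\gamma)$. For both $\phi=\phi_{j-1}$ and $\phi=\phi_j$,

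$$
(\mathbf K_{j-1}-\mathbf o)\cdot(\mathbf V(\phi)-\mathbf F)=\frac{\sigma^2}{1-\gamma\cos\phi}\,(1-\gamma\cos\phi)=\sigma^2 .
$$

Subtracting these two equalities gives the condition for the $j$-th loss move.

Finally, $\phi_N=\delta$ gives $K_N^{(1)}=\sigma$. Since $|\mathbf K_0|=\rho_1=\varepsilon$, Proposition 1 yields $2\sigma^2(f(\bar x)-f^*)\le R^2\tan^2\delta$. $\square$

When $\mu=0$, the same method has a second conserved quantity, which improves the bound.

*Proof of the upper bound in (2).* Here $\sigma=1$ and $\mathbf F=\mathbf o$. We work in centered variables. Let $H=I-A^TA\succeq0$ and

$$
\Theta=A^T\bigl((\mathbf K-\mathbf o)\cdot\mathbf W\bigr)+\varepsilon^2Hz .
$$

Initially $\Theta=\varepsilon^2x_0$, because $(\mathbf K_0-\mathbf o)\cdot\mathbf K_0=\varepsilon^2$. A loss move preserves $\Theta$, because $\mathbf d\cdot(\mathbf K-\mathbf o)=0$. By (11), the values of $\Theta$ before and after the $j$-th matrix move are

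$$
A^T(\mathbf r(\phi_j)\cdot\mathbf W')-A^T\xi+\varepsilon^2z
\quad\text{and}\quad
A^T(\mathbf r(\phi_j)\cdot\mathbf W')+A^T\xi+\varepsilon^2z^+ ,
$$

and these are equal.

At the end, $\mathbf K_N-\mathbf o=(0,\sec\delta)$. Take the inner product of $\Theta$ with $x_0$ and apply the Cauchy–Schwarz inequality:

$$
\begin{aligned}
\varepsilon^2\|x_0\|^2&=\sec\delta\,\langle W^{(2)},Ax_0\rangle+\varepsilon^2\langle z,Hx_0\rangle\\
&\le\bigl(\|W^{(2)}\|^2+\varepsilon^2\langle z,Hz\rangle\bigr)^{1/2}\bigl(\sec^2\delta\,\|Ax_0\|^2+\varepsilon^2\langle x_0,Hx_0\rangle\bigr)^{1/2}.
\end{aligned}
$$

Since $\varepsilon\le\sec\delta$, the last factor is at most $\sec\delta\,\|x_0\|$. The terms subtracted in (9) therefore add up to at least $\varepsilon^2\sin^2\delta\,\|x_0\|^2$. Hence

$$
2f(\bar x)\le\varepsilon^2\cos^2\delta\,\|x_0\|^2\le R^2\sin^2\delta. \qquad\square
$$

## 6. LOWER BOUND

We first build a small instance with a chain structure, in the tradition of the tridiagonal quadratics of Nemirovsky (1992). Its loss mixes squares with terms whose curvature jumps from $\mu$ to $1$. We then hide the chain by random rotations.

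### 6.1 A chain instance

Keep $\varepsilon=\tan\delta$ and $\phi_j=\alpha-2j\delta$, now for $j=0,\dots,N+1$. Equip $\mathbb R^{N+1}$ with the Euclidean norm

$$
\|t\|^2=t_1^2+\dots+t_N^2+\tfrac12t_{N+1}^2 .
$$

Let $q_j=\cos\phi_j-\gamma$. Then $q_0=0$, $q_j>0$ for $j\ge1$, and $q_{N+1}=q_N$. Put $p_j=\frac12(q_{j-1}+q_j)$ for $j=1,\dots,N+1$. For $j=1,\dots,N$, define

$$
\bar q_j=\frac{p_j+p_{j+1}}2=\cos^2\delta\cos\phi_j-\gamma>0,
$$

$$
m_j(t)=\frac{t_j+t_{j+1}}2,\qquad
a_j(t)=\sqrt{\frac{q_jp_jp_{j+1}}{4\bar q_j}}\Bigl(\frac{t_j}{p_j}-\frac{t_{j+1}}{p_{j+1}}\Bigr).
$$

All sums below run over $j=1,\dots,N$. Comparing coefficients gives

$$
\|t\|^2=\sum_j\frac{q_j}2\Bigl(\frac{t_j^2}{p_j}+\frac{t_{j+1}^2}{p_{j+1}}\Bigr)=\sum_j\Bigl(a_j^2+\frac{q_j}{\bar q_j}m_j^2\Bigr),
\qquad\frac{q_j}{\bar q_j}=\sec^2\delta+\frac{\gamma\varepsilon^2}{\bar q_j}. \tag{12}
$$

Now set

$$
\kappa_j=\frac{\varepsilon^2}{\sin^2\delta+\gamma\bar q_j},\qquad
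\nu_j=\frac{\gamma\varepsilon^2}{\bar q_j}-\mu\kappa_j,\qquad
\tau_j=\sqrt{\kappa_j}-\frac{\varepsilon^2}{\sigma^2\sqrt{\kappa_j}} .
$$

We have $0<\kappa_j\le\sec^2\delta$, and $\nu_j\ge0$ because $\mu=\gamma^2$. Also $\tau_j\ge0$, because

$$
\sin^2\delta+\gamma\bar q_j\le\sin^2\delta+\cos^2\delta-\gamma^2=\sigma^2 .
$$

Fix $\eta>0$. The matrix $A_0$ has the rows below. The loss is the sum of the scalar functions beside them, each of which belongs to $\mathcal F_{\mu,1}$.

| Group | Row | Loss |
|---|---|---|
| $0$ | $\eta t_1$ | $\frac12\bigl(y-\eta-\frac1{2\eta}\bigr)^2$ |
| $j$ | $a_j(t)$ | $\frac12y^2$ |
| $j$ | $\sqrt{\nu_j}\,m_j(t)$ | $\frac12y^2$ |
| $j$ | $\sqrt{\kappa_j}\,m_j(t)$ | $\frac\mu2y^2+\frac{\sigma^2}2(\lvert y\rvert-\tau_j)_+^2$ |

Call the resulting objective $\Phi$. By (12), $A_0$ is injective and

$$
\|A_0t\|^2=\eta^2t_1^2+\|t\|^2-\sum_j(\sec^2\delta-\sigma^2\kappa_j)m_j^2\le(1+\eta^2)\|t\|^2 .
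$$

**Lemma 2.** The vector $\mathbf 1=(1,\dots,1)$ minimizes $\Phi$. Every $t$ with $t_{N+1}=0$ satisfies

$$
\Phi(t)-\Phi(\mathbf 1)\ge\Delta:=\frac{\sin^2\delta}{2\sigma^2}\,\|\mathbf 1\|^2 .
$$

*Proof.* By (12), up to an additive constant that we drop,

$$
\Phi(t)=P(t)+\frac{\eta^2}2(t_1-1)^2+\frac{\sigma^2}2\sum_j\bigl(\sqrt{\kappa_j}\,|m_j|-\tau_j\bigr)_+^2,
$$

where

$$
P(t)=\frac12\Bigl(\|t\|^2-\sec^2\delta\sum_jm_j^2\Bigr)-\frac{t_1}2
$$

is a convex quadratic. The derivative of $\Phi$ at $\mathbf 1$ in a direction $h$ is

$$
\langle\mathbf 1,h\rangle-\frac{h_1}2-(\sec^2\delta-\varepsilon^2)\sum_jm_j(h).
$$

It vanishes because $\langle\mathbf 1,h\rangle=\frac{h_1}2+\sum_jm_j(h)$. So $\mathbf 1$ is a minimizer.

Using $\|\mathbf 1\|^2=N+\frac12$ and $\sum_j\cos\phi_j=\sin(\alpha-\delta)/(2\sin\delta)$, we obtain

$$
\begin{aligned}
\Phi(\mathbf 1)&=-\frac14-\frac{N\varepsilon^2}2+\frac{\varepsilon^2}{2\sigma^2}\sum_j(\sin^2\delta+\gamma\bar q_j)\\
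&=-\frac14-\frac{N\sin^2\delta}{2\sigma^2}+\frac{\gamma\sin\delta\,\sin(\alpha-\delta)}{4\sigma^2}.
\end{aligned}
$$

Now let $\hat t_j=\sigma^{-1}\cos\delta\,\sin(\phi_j+\delta)$. Then $\hat t_{N+1}=0$ and $m_j(\hat t)=\sigma^{-1}\cos^2\delta\sin\phi_j$. For $1\le j\le N$,

$$
\frac{\partial P}{\partial t_j}(\hat t)=\hat t_j-\frac{\sin\phi_{j-1}+\sin\phi_j}{2\sigma}=0 .
$$

For $j=1$, the term $\sin\phi_0/(2\sigma)=\frac12$ comes from the linear part of $P$. Thus $\hat t$ minimizes $P$ on $\{t_{N+1}=0\}$, with value $-\hat t_1/4$. Since $\Phi\ge P$, on that subspace

$$
\begin{aligned}
\Phi(t)-\Phi(\mathbf 1)&\ge\frac{N\sin^2\delta}{2\sigma^2}+\frac{\sigma^2-\sin(\alpha-\delta)(\sigma\cos\delta+\gamma\sin\delta)}{4\sigma^2}\\
&=\Bigl(N+\frac12\Bigr)\frac{\sin^2\delta}{2\sigma^2}.
\end{aligned}
$$

The last step uses $\sin(\alpha-\delta)\sin(\alpha+\delta)=\sigma^2-\sin^2\delta$. $\square$

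### 6.2 Hiding the chain

Random rotations are a standard tool against randomized methods (Woodworth and Srebro (2016)). Chewi et al. (2023) use them for matrix-vector queries. Here they must also leave $g$ unchanged, since the method knows $g$.

*Proof of the lower bound in (1) and (2).* *Step 1: the random instance.* Put the rows of group $j$ in layer $2j$ and the variable $t_j$ in layer $2j-1$. Every nonzero entry of $A_0$ then joins two consecutive layers.

Replace each coordinate by a copy of $\mathbb R^D$, with $D>B$. Let $T_1,\dots,T_{2N+1}$ be independent uniformly distributed orthogonal matrices, and put $O_0=I$ and $O_i=T_i\cdots T_1$. Define $A$ by multiplying each entry of $A_0$ by $O_iO_{i'}^T$, where $i$ and $i'$ are the layers of its row and column. Up to orthogonal changes of basis, $A=A_0\otimes I$, so $\|A\|=\|A_0\|$.

Fix a unit vector $\zeta_0$ and put $\zeta_i=O_i\zeta_0$. Give group $0$ the loss $\frac12\|y-(\eta+\frac1{2\eta})\zeta_0\|^2$. In the other losses, replace $|y|$ by $\|y\|$. The resulting $g$ belongs to $\mathcal F_{\mu,1}$ and does not depend on the $T_i$.

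For $x=(x_1,\dots,x_{N+1})$, let $t_j(x)=\langle\zeta_{2j-1},x_j\rangle$. Projecting each block of $Ax$ onto the vector $\zeta_i$ of its layer can only decrease its loss. Hence

$$
f(x)\ge\Phi(t(x)),
$$

with equality at $x^*=(\zeta_1,\zeta_3,\dots,\zeta_{2N+1})$. So $x^*$ minimizes $f$, and $\|x^*\|^2=N+\frac12$. The starting point is the origin.

*Step 2: what the method can learn.* One product with $A$ can be simulated by one call to each $T_i$ with $i$ even and one call to each $T_i^T$ with $i$ odd. For $A^T$ the parities are exchanged.

Split the execution into phases $r=0,\dots,2N$, possibly empty. Even phases use only $A$ and odd phases use only $A^T$. During phase $r$, the matrix $T_{r+1}$ is therefore called only through its transpose.

Let $\mathcal H_r$ consist of the random bits of the method, all calls and answers up to the end of phase $r$, and the full matrices $T_1,\dots,T_r$. Let $\theta=B/(D-B)$, and write $\Pi_G$ for the orthogonal projection onto $G$. We claim that every $\mathcal H_r$-measurable subspace $G$ of dimension at most $B$ satisfies

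$$
\mathbb E\|\Pi_G\zeta_{r+1}\|^2\le2(r+1)\theta. \tag{13}
$$

We argue by induction on $r$. Let $U$ be the subspace on which $T_{r+1}$ has been revealed so far. It is spanned by the inputs to $T_{r+1}$ and the outputs of $T_{r+1}^T$, and has dimension at most $B$. Condition on the random bits, the past calls and answers, and $T_1,\dots,T_r$. By rotation invariance, $T_{r+1}$ then acts on $U^\perp$ as a uniformly distributed isometry onto $(T_{r+1}U)^\perp$.

At the start of phase $r$, we have $\mathbb E\|\Pi_U\zeta_r\|^2\le2r\theta$. For $r=0$ this holds because $U=\{0\}$, and otherwise it is the induction hypothesis.

During the phase, each call to $T_{r+1}^T$ adds at most one direction to $U$. That direction is conditionally uniform in $U^\perp$, while $\zeta_r$ is fixed by the conditioning. Each call thus raises the expectation by at most $1/(D-B)$. At the end of the phase it is at most $(2r+1)\theta$.

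Given $\mathcal H_r$, the vector $\zeta_{r+1}$ is the sum of $T_{r+1}\Pi_U\zeta_r$ and a centered isotropic vector. The latter has norm at most one and lies in a subspace of dimension at least $D-B$. It contributes at most $\theta$ to $\mathbb E\|\Pi_G\zeta_{r+1}\|^2$, which proves (13).

*Step 3: the error.* The matrix $A_0$ is injective and all the losses grow quadratically. Hence the set $\{f\le f^*+\Delta\}$ lies in a ball about the origin whose radius does not depend on $D$ or on the $T_i$. Also, $\Phi$ is Lipschitz on bounded sets.

Let $G$ be the span of the last block of the output $\bar x$. If $\bar x$ lies in this sublevel set, then $|t_{N+1}(\bar x)|$ is at most a constant times $\|\Pi_G\zeta_{2N+1}\|$. Lemma 2 then gives

$$
f(\bar x)-f^*\ge\Delta-C\,\|\Pi_G\zeta_{2N+1}\|,
$$

with $C$ independent of $D$. Outside the sublevel set this inequality is immediate. By (13) with $r=2N$, the expected error is at least $\Delta-C\sqrt{(4N+2)\theta}$. The same bound therefore holds for some fixed choice of the $T_i$.

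Finally, dividing $A$ by $\sqrt{1+\eta^2}$ ensures $\|A\|\le1$ and multiplies $\|x^*\|^2$ by $1+\eta^2$. Replacing $g$ by $c^2g(\cdot/c)$ multiplies $\|x^*\|^2$ and all errors by $c^2$, so we can arrange $\|x^*\|=R$. Neither rescaling affects Step 2. Letting $D\to\infty$ and then $\eta\to0$ gives

$$
\mathcal E_N\ge\frac{R^2\sin^2\delta}{2\sigma^2}.
$$

This completes the proof of Theorem 1. $\square$

## 7. METHODS WITHOUT PROXIMAL STEPS

When $\mu>0$, a schedule can make many matrix moves between two loss moves at almost no cost. The few remaining proximal steps can then be computed by gradient descent. Separating the two oracle counts in this way follows the idea of gradient sliding (Lan and Ouyang (2022)). What needs proof is that the optimal constant is preserved.

*Proof of Theorem 2.* Fix an integer $n\ge2$. We let $N\to\infty$ first and $n\to\infty$ afterwards.

*Step 1: a preliminary phase.* Run $N_0=\lfloor N/\sqrt n\rfloor$ steps of Nesterov's method on $f$. Its output has error at most $2R^2/(N_0+1)^2$ (Beck and Teboulle (2009), Theorem 4.4). It is also within distance $R$ of $x^*$, being a convex combination of auxiliary points that the same proof keeps within that distance.

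Rename this point $x_0$. Strong convexity of $g$ and $A^T\nabla g(Ax^*)=0$ give

$$
\|A(x_0-x^*)\|^2\le\frac2\mu\,(f(x_0)-f^*)\le\frac{4nR^2}{\mu N^2}. \tag{14}
$$

*Step 2: a subdivided schedule.* Take the points (10) with $n$ in place of $N$, so that now $\delta=\alpha/(2n+1)$. Let $\ell_j$ be the length of the shorter circular arc from $\mathbf K_{j-1}$ to $\mathbf K_j$ centered at $\mathbf V_j$.

By (11), the chord of this arc has length $2\tan\delta$, and its midpoint is at distance $\gamma s(\phi_j)>0$ from $\mathbf V_j$. Hence

$$
\ell_j=2\tan\delta\ \frac{\vartheta_j}{\sin\vartheta_j},\qquad
\vartheta_j=\arctan\frac{\tan\delta}{\gamma\,s(\phi_j)}\in\Bigl(0,\frac\pi2\Bigr).
$$

As $n\to\infty$, $\vartheta_j\to0$ uniformly over $j\ge cn$, for each fixed $c>0$. The ratio $\vartheta_j/\sin\vartheta_j$ is always at most $\pi/2$. Therefore $\ell:=\sum_j\ell_j\to\alpha$.

Define $\varepsilon$ by $n+(1+\frac1n)\frac{\ell}{2\varepsilon}=N-N_0$. Replace the $j$-th matrix move by

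$$
\Bigl\lceil\Bigl(1+\frac{n-j}{n^2}\Bigr)\frac{\ell_j}{2\varepsilon}\Bigr\rceil
$$

matrix moves along equal chords of its arc. There are at most $N-N_0$ such moves in total.

Their lengths $|\mathbf e|$ are at most $\varepsilon$. On the $j$-th arc they are asymptotic to $\varepsilon/(1+\frac{n-j}{n^2})$ as $N\to\infty$, so they are nondecreasing for large $N$. We thus have a schedule, with $|\mathbf K_0|=\tan\delta$. By (6) and (14),

$$
\frac{N^2E_0}{R^2}\le N^2\varepsilon^2+\frac{4n\tan^2\delta}{\mu}
\ \xrightarrow[N\to\infty]{}\
\Bigl(\frac{(1+1/n)\,\ell}{2(1-n^{-1/2})}\Bigr)^2+\frac{4n\tan^2\delta}\mu . \tag{15}
$$

This limit tends to $\alpha^2/4$ as $n\to\infty$.

*Step 3: inexact loss moves.* The residual $\lambda u+\beta v-b$ in (L), as a function of $y$, is the gradient of a function in $\mathcal F_{\beta\sigma^2,\lambda\sigma^2}$. Starting from $y=Ax_0$, gradient descent divides its norm by $N$ in $O(\log N)$ steps. Each step uses one gradient of $g$ and no matrix product. Here and below, constants depend only on $n$ and $\mu$.

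We perform the updates in (L) with the resulting point $y$. The residual is unchanged by the centering in Proposition 1, so we use centered variables.

Let $\bar E=\max(E,E_0)$ before the move. The definition of $E$ gives $\|b\|=O(\sqrt{\bar E})$. We also have $\tan^2\delta\,\|Ax_0\|^2\le E_0$. The initial residual is thus $O(\sqrt{\bar E})$, and the final one is $O(\sqrt{\bar E}/N)$. Furthermore,

$$
\|v\|\le\|y\|\le\frac{\|\lambda u+\beta v\|}{\beta\sigma^2}=O(\sqrt{\bar E}).
$$

By (8), the move increases $E$ by at most $O(\bar E/N)$. After the $n$ loss moves, $E\le(1+O(1/N))E_0$. Inequality (9) remains valid, since Lemma 1 holds for arbitrary points $y_j$.

The method uses $N/\sqrt n+O(\log N)$ gradients of $g$, and its error is at most $(1+O(1/N))E_0/(2\sigma^2)$. Letting $n$ grow sufficiently slowly with $N$ and using (15) proves the theorem. $\square$

## 8. RELATION BETWEEN QUADRATIC, COMPOSED AND GENERAL FUNCTIONS

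The table gives the constant $c$ in the minimax error $(c+o(1))LR^2/N^2$. The first and last lines are due to Nemirovsky (1992) and to Kim and Fessler (2016) with Drori (2017). The others follow from Theorem 1.

| Class | $c$ |
|---|---|
| Least squares ($\mu=L$) | $1/8=0.125$ |
| $g(Ax)$ with $\mu=L/2$ | $\pi^2/64\approx0.154$ |
| $g(Ax)$ with $\mu=L/4$ | $\pi^2/54\approx0.183$ |
| $g(Ax)$ with $\mu=0$ | $\pi^2/32\approx0.308$ |
| $\mathcal F_{0,L}$, deterministic methods with $N$ black-box gradients | $1$ |

As $\mu\to L$, both sides of (1) tend to Nemirovsky's value for every $N$.

For $\mu=0$ and $N=1$, our method is a gradient step of length $3/(2L)$ and coincides with OGM. For $N=2$ and $N=3$, its worst-case errors are approximately $LR^2/20.9$ and $LR^2/40.4$, against $LR^2/16.2$ and $LR^2/26.5$ for OGM. Asymptotically it reaches the same guarantee with about $56\%$ of the passes.

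The assumption $\mu>0$ in Theorem 2 cannot be removed. For $\mu=0$ and $A=I$, the bound of Drori (2017) applies to every deterministic method limited to $N$ gradients of $g$. Consequently, suppose a deterministic method may call each of $A$, $A^T$ and $\nabla g$ at most $N$ times and has no other access to the problem. Its best asymptotic constant is then $1$ at $\mu=0$, but tends to $\pi^2/32$ as $\mu\downarrow0$.

## 9. CONCLUSION

For a smooth convex loss and unrestricted dimension, we determined to within one the number of passes over $A$ needed to minimize $g(Ax)$ to a given accuracy. The asymptotic cost of replacing a square by a general loss is the factor $(\alpha/\sin\alpha)^2$ in the error, which grows from $1$ to $\pi^2/4$ with the condition number of the loss.

For $\mu=0$ the minimax error is exact for every $N$. For $0<\mu<L$ we located it only up to the factor $\cos^2\delta=1-O(N^{-2})$, and its exact finite-$N$ value remains open. Our methods need $N$ in advance and call $g$, $A$ and $A^T$ separately, and the lower bound does not cover methods that read individual rows of $A$. Two further questions are the best performance with gradients of $f$ alone when $\mu>0$, and the extension to the class $h(x)+g(Ax)$.
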